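\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\id{\mathrm{id}}
\def\qed{\hfill$\blacksquare$}

\title{Universal Approximation by Hamiltonian Deep Neural Networks with Nearly Isometric Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Deep Neural Networks (HDNNs) were designed to keep gradients from vanishing, and they are known to be universal approximators. These two facts do not say whether an accurate HDNN can also be well conditioned. We show that it can, with the optimal constant. Every $1$-Lipschitz map from a compact subset of $\R^n$ to $\R^n$ is a uniform limit of HDNNs of width $2n$ in which the Jacobian between any two layers, at any input, has all its singular values arbitrarily close to one. More generally, for $K\ge1$, singular values asymptotically in $[1/K,K]$ are achievable exactly for the $K$-Lipschitz targets. The networks are explicit, have a constant symplectic structure, and may use any of the usual activation functions. The proof rests on a geometric result: every $1$-Lipschitz map is close to the projection of an embedded, almost isometric Lagrangian disc. We also show that the guarantee cannot extend off the data. For $n\ge2$ and a generic target, Jacobians must explode in every fixed phase-space neighborhood of the inputs.
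\end{abstract}

\section{INTRODUCTION}
A Deep Neural Network (DNN) should be able to represent its target, and gradients should be able to travel through its layers. The first requirement is formalized by the Universal Approximation Property (UAP) \cite{pinkus}. The strongest form of the second is \emph{dynamical isometry}, which asks that all singular values of the Jacobians used in backpropagation be close to one \cite{saxe,pennington}. Dynamical isometry is usually studied at initialization. It is less clear whether a network can still have it after fitting a general nonlinear map.

Several results address the UAP under constraints on the Jacobian. Networks that are $1$-Lipschitz by construction approximate all scalar $1$-Lipschitz functions \cite{anil}, and the vector-valued Euclidean case was recently settled in \cite{goujon,murari}. Those constructions use piecewise linear, non-invertible layers, and their width is not fixed. Layers with exactly orthogonal Jacobians are studied in \cite{massucco}. They are piecewise affine, so that smooth activation functions are excluded.

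A different approach obtains DNNs by discretizing Hamiltonian systems \cite{haber}. For the resulting Hamiltonian DNNs (HDNNs), Galimberti \emph{et al.} \cite{galimberti} proved that the backward sensitivity matrices are symplectic when the interconnection matrix $J$ is the same in all layers. Their norm is therefore at least one. This controls only the largest singular value, and only from below. Gradients can still explode, and whenever one direction is amplified, another is damped by the same factor.

Zakwan, d'Angelo and Ferrari-Trecate \cite{zakwan} then proved the UAP for HDNNs of width $2n$, with the aim of combining expressivity and well-posed training. Their construction does not bound the sensitivity matrices from above. It also changes $J$ from layer to layer, so the networks it produces need not be symplectic. Approximation theorems for symplectic architectures \cite{turaev,jin} concern targets that are themselves symplectic, and they do not address conditioning.

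\subsection{Contributions}
First, we determine exactly how well conditioned an accurate HDNN can be. We keep the width, initial condition and output of \cite{zakwan}, and we hold $J$ constant as in \cite{galimberti}. The only obstruction turns out to be the Lipschitz constant of the target. Second, we deduce that every Lipschitz map can be approximated with nearly isometric backpropagation through all hidden layers, using an output gain equal to its Lipschitz constant. We know of no earlier theorem that combines universality, fixed width and sharp two-sided Jacobian bounds for networks with smooth activations. Third, we prove that at this width such bounds can hold only along the data. Our approximation results assert that suitable weights exist. They do not bound the depth or analyze a training algorithm.

{\it Organization:} Section~\ref{sec:pre} introduces the model and the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

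\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the standard basis vectors, $Du$ for the Jacobian of $u$, and $Q_r=[-r,r]^n$. Smooth maps on $Q_r$ are defined on a neighborhood of it. A \emph{cutoff} is a smooth, compactly supported function with values in $[0,1]$. We fix
\[
J=\begin{bmatrix}0&-I\\ I&0\end{bmatrix},\qquad \iota(\xi)=(\xi,0_n).
\]
A matrix $M$ is \emph{symplectic} if $M^\top JM=J$, in which case $\|M^{-1}\|=\|M\|$. Identifying $(p,q)$ with $p+\mathrm{i}q$, the orthogonal symplectic matrices form the unitary group $U(n)$. A smooth embedding $u=(p,q):Q_r\to\R^{2n}$ is \emph{Lagrangian} if $Du^\top JDu=0$, or equivalently if $p\cdot dq$ is closed.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Hamiltonian Deep Neural Networks}
Consider $\dot x=J\nabla H$ with $x=(p,q)\in\R^{2n}$ and $H=\mathbf 1^\top\tilde\sigma(Wx+b)+\eta^\top x$, where $\tilde\sigma'=\sigma$ and the weights depend on time. For block-diagonal $W$, the semi-implicit Euler method with step $h>0$ gives the explicit layers
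\begin{equation}\label{eq:net}
\begin{aligned}
p_{j+1}&=p_j-h\big(W_{q,j}^\top\sigma(W_{q,j}q_j+b_{q,j})+\eta_{q,j}\big),\\
q_{j+1}&=q_j+h\big(W_{p,j}^\top\sigma(W_{p,j}p_{j+1}+b_{p,j})+\eta_{p,j}\big),
\end{aligned}
\end{equation}
for $j=0,\dots,N-1$, with $n\times n$ weight matrices. From now on, HDNN means \eqref{eq:net}. These networks form a subclass of those in \cite{zakwan}. The horizon $Nh$ is not prescribed. We write $\Phi_j:x_0\mapsto x_j$ for the flow. The \emph{restricted flow} is $\varphi:\xi\mapsto q_N$, where $x_0=\iota(\xi)$.

We assume that $\sigma$ is Lipschitz and not affine. We also assume that it is $C^1$ except at finitely many points, where $\sigma'$ has one-sided limits and is assigned any fixed value. This covers ReLU, sigmoid, softplus, $\tanh$ and Gaussian activations. Jacobians of HDNNs are those computed by backpropagation with this $\sigma'$. They give the correct derivative almost everywhere along any Lipschitz curve, because a Lipschitz function of one variable has zero derivative almost everywhere on each level set.

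\subsection{Conditioning of Backpropagation}
Each line of \eqref{eq:net} is a shear by a gradient field. Hence the sensitivity matrices $\partial x_k/\partial x_j=D\Phi_k(D\Phi_j)^{-1}$ are symplectic.

\begin{definition}[Conditioning]
An HDNN is \emph{$K$-conditioned on} $\Omega\subset\R^n$ if
\[
K^{-1}\|v\|\le\Big\|\frac{\partial x_k}{\partial x_j}v\Big\|\le K\|v\|
\]
for all $v\in\R^{2n}$, all $0\le j\le k\le N$, and all $x_0=\iota(\xi)$ with $\xi$ in the convex hull of $\Omega$.
\end{definition}

In such a network, every differentiable loss $\mathcal L(x_N)$ satisfies
\begin{equation}\label{eq:grad}
K^{-1}\|\nabla_{x_N}\mathcal L\|\le\|\nabla_{x_j}\mathcal L\|\le K\|\nabla_{x_N}\mathcal L\|
\end{equation}
for every input in $\Omega$ and every layer $j$.

\subsection{Problem formulation}
{\it Problem 1: Given a compact set $\Omega\subset\R^n$ and $K\ge1$, characterize the maps $f:\Omega\to\R^n$ that, for every $\varepsilon>0$, lie within $\varepsilon$ of the restricted flow of a $(K+\varepsilon)$-conditioned HDNN.}

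\section{Main Results}\label{sec:main}
The next theorem solves Problem 1.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^n$ be compact, $f:\Omega\to\R^n$ and $K\ge1$. The following are equivalent.
\begin{itemize}
\item[i)] The map $f$ is $K$-Lipschitz.
\item[ii)] For every $\varepsilon>0$ there is an HDNN \eqref{eq:net} that is $(K+\varepsilon)$-conditioned on $\Omega$ and satisfies
\[
\sup_{\xi\in\Omega}\|f(\xi)-\varphi(\xi)\|\le\varepsilon .
\]
\end{itemize}
In ii), one can use any sufficiently small $h$ and also require $\|p_N\|\le\varepsilon$ on $\Omega$.
\end{theorem}

For $K=1$, the network approximately computes $(\xi,0)\mapsto(0,f(\xi))$, and all its sensitivity matrices are almost orthogonal. This holds even if $f$ has critical points, is many-to-one, or is constant.

The proof combines two statements. The first is geometric and contains the main difficulty.

\begin{proposition}[Lagrangian lifting]\label{pr:lift}
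Let $f:\R^n\to\R^n$ be smooth with $\sup\|Df\|<1$, and let $r,\delta>0$. There is a Lagrangian embedding $u:Q_r\to\R^{2n}$ such that, on $Q_r$,
\[
\|u-(0,f)\|\le\delta,\qquad\|Du^\top Du-I\|\le\delta .
\]
\end{proposition}

The second says that HDNNs reproduce any Hamiltonian flow with almost no extra distortion in the intermediate layers.

\begin{proposition}[Realization]\label{pr:real}
Let $\Psi_\tau$, $\tau\in[0,1]$, be the globally defined flow of a smooth time-dependent Hamiltonian on $\R^{2n}$. Let $E\subset\R^{2n}$ be compact and $\delta>0$. For every sufficiently small $h$ there are an HDNN and times $\tau_0,\dots,\tau_N$ such that, on $E$ and for all $j$,
\[
\|\Phi_N-\Psi_1\|\le\delta,\qquad\|D\Phi_j(D\Psi_{\tau_j})^{-1}\|\le1+\delta .
\]
\end{proposition}

\begin{remark}[Key ingredients]
An HDNN carries the input cube to an embedded Lagrangian disc. The graph of $f$ is Lagrangian only if $f$ is a gradient. Moreover, transverse double points of an $n$-disc in $\R^{2n}$ survive $C^1$-small perturbations. The task is to avoid them without increasing the Lipschitz constant of the $q$-component.

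We borrow Gromov's convex integration \cite{gromov,em}, Legendrian zigzags \cite{geiges,murphy}, the Lagrangian trace of a Legendrian isotopy \cite{chantraine}, and Nash--Kuiper corrugations \cite{nash,kuiper}. Versions of the Nash--Kuiper theorem are known for horizontal \cite{dambra} and totally real \cite{theilliere} maps. The closest result to Proposition~\ref{pr:lift} that we know is \cite{rizell}, which approximates totally real concordances in dimension four by embedded Lagrangian ones, without metric control. The new part here is the construction of a \emph{length-decreasing} Lagrangian embedding near $(0,f)$ in every dimension. Proposition~\ref{pr:real} follows the saturation method of geometric control \cite{jurdjevic} and the use of shears in \cite{turaev,jin}.
\end{remark}

\begin{remark}[Constant $J$]
The proof in \cite{zakwan} reproduces a shallow network by choosing the off-diagonal block $X$ of $J$ separately in each layer. With a constant $X$, that construction gives only maps of the form $X\nabla V$. Theorem~\ref{th:main} applies within the class covered by the gradient guarantee of \cite{galimberti}.
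\end{remark}

The factor $K$ can be moved to an output layer, and the output dimension may differ from $n$.

\begin{corollary}\label{cor}
Let $\Omega\subset\R^n$ be compact and let $f:\Omega\to\R^d$ be $L$-Lipschitz, with $d\le n$ and $L>0$. For every $\varepsilon>0$ there is an HDNN that is $(1+\varepsilon)$-conditioned on $\Omega$ and satisfies
\[
\sup_{\xi\in\Omega}\big\|f(\xi)-L\,[\,I_d\ \ 0\,]\,\varphi(\xi)\big\|\le\varepsilon .
\]
\end{corollary}

This is Theorem~\ref{th:main} applied to $(f/L,0)$. For $d>n$, pad the input with zeros and use width $2d$. Lipschitz maps are dense among continuous ones. Thus HDNNs with a linear output layer retain the UAP when \eqref{eq:grad} is imposed with any fixed $K>1$.

\subsection{Sensitivity away from the data}
Theorem~\ref{th:main} controls all $2n$ directions along every trajectory that the network uses. One may ask for the same control for nearby initial conditions with $q_0\neq0$. For $\Omega=Q_1$ and $\rho\ge0$, let $K_\rho$ be the supremum of $\|D\Phi_N\|$ over the points within distance $\rho$ of $\iota(\Omega)$.

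\begin{theorem}\label{th:off}
Let $n\ge2$ and $\Omega=Q_1$.
\begin{itemize}
\item[i)] Consider the $1$-Lipschitz map
\[
f_*(\xi)=(\max\{\xi_1,0\},\max\{-\xi_1,0\},\xi_3,\dots,\xi_n).
\]
For $\varepsilon,\rho\in(0,1]$, every HDNN with $\sup_\Omega\|f_*-\varphi\|\le\varepsilon$ satisfies
\[
K_0K_\rho\ge\frac{\rho}{7\sqrt{n\varepsilon}} .
\]
\item[ii)] The $1$-Lipschitz maps $\Omega\to\R^n$, with the uniform metric, contain a dense $G_\delta$ set of maps $f$ with the following property. Along any sequence of HDNNs with $\varphi\to f$ uniformly, $K_\rho\to\infty$ for every $\rho>0$.
\end{itemize}
\end{theorem}

For $f_*$ one can therefore have $K_0\to1$, but then $K_\rho$ grows at least like $\varepsilon^{-1/2}$. A sensitivity bound computed from weight norms alone holds on all of phase space. Hence no such bound can certify the conditioning in Theorem~\ref{th:main}.

\section{Example}\label{sec:ex}
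The test function used in \cite{zakwan} is $2(2\cos^2\xi-1)^2-1=\cos4\xi$ on $[-2\pi,2\pi]$. By Theorem~\ref{th:main}, its optimal conditioning constant without an output layer is $4$. With an output gain $L>4$, consider
\[
u(\xi)=\Big(\int_0^\xi\sqrt{1-16L^{-2}\sin^24s}\,ds,\ \ L^{-1}\cos4\xi\Big).
\]
This is an embedded curve of unit speed. The network of Appendix~\ref{ap:main}, built from this $u$, bends the input segment into the curve almost without stretching it, and carries the normal direction along. For $n\ge2$, curvature and the Lagrangian condition obstruct such a simple lift, and the disc is instead corrugated at several small scales.

\section{Conclusion and Future Work}\label{sec:con}
HDNNs of width $2n$ with constant $J$ can be accurate while their gradients neither vanish nor explode on the data. The optimal conditioning constant is the larger of one and the Lipschitz constant of the target. Off the data, explosion is generically unavoidable for $n\ge2$. It remains open how much depth the optimal conditioning requires, and whether training with a penalty on the sensitivities at the data finds such networks.

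\appendices
\section{Preliminary lemmas}
The first lemma allows a large derivative on a thin set to be removed by reparametrization.

\begin{lemma}\label{le:abs}
Let $\Sigma\subset\R^n$ be contained in a finite union of compact subsets of smooth embedded hypersurfaces, and let $\delta>0$. There is a compactly supported diffeomorphism $\psi$ of $\R^n$ with
\begin{equation}\label{eq:short}
\|\psi-\id\|\le\delta,\qquad\|D\psi\|\le1+\delta,
\end{equation}
such that $\|D\psi\|\le\delta$ on $\psi^{-1}(\Sigma)$.
\end{lemma}

{\it Proof:} It suffices to prove the following claim. For a compact subset $E$ of a two-sided hypersurface $S$ and a smooth function $\ell$ on $\R^n$, some $\psi$ as in \eqref{eq:short} satisfies $\|\nabla(\ell\circ\psi)\|\le\delta$ on $\psi^{-1}(E)$. Indeed, apply the claim once for each piece and each coordinate. Each time, take for $E$ the preimage of the piece under the map built so far, take for $\ell$ a component of that map, and precompose. Each later step multiplies earlier bounds by at most $1+\delta$. As $\delta$ is arbitrary, it is also enough to prove the claim up to constant multiples of $\delta$.

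\emph{A contraction.} For $\mu\in(0,1)$, take a smooth $\pi$-periodic $\varrho$ with $-\delta/2\le\varrho'\le1-\mu$ and $\varrho(s)=(1-\mu)s$ near $0$. For a smooth function $g$ with $\nabla g\ne0$ on the support of a cutoff $\kappa$, set
\[
B=\id-\lambda^{-1}\kappa\,\varrho(\lambda g)\,\nabla g/\|\nabla g\|^2 .
\]
Then $DB=I-\kappa\varrho'(\lambda g)\nabla g\nabla g^\top/\|\nabla g\|^2+O(1/\lambda)$. For large $\lambda$, the map $B$ is a proper local diffeomorphism of $\R^n$, hence a diffeomorphism, and it satisfies \eqref{eq:short}. We always take $\kappa=1$ near the compact set under consideration.

Let $z$ be the signed distance to $S$, $\Pi$ the nearest-point projection and $\mathbf n=\nabla z$. For $g=z$ we get $B=\Pi+\mu z\mathbf n$ near $E$, which fixes $S$ and multiplies normal derivatives by $\mu$. A last precomposition of this kind makes normal derivatives as small as we like. So we only need to make the derivative of $\ell\circ\psi$ small \emph{along} $\psi^{-1}(S)$. Points of $E$ where the derivative of $\ell|_S$ is smaller than $\delta$ need no treatment. We may thus replace $\ell$ by $\ell\circ\Pi$ and assume $\nabla\ell\ne0$ on $E$.

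\emph{Tangential derivatives.} Fix $\varrho$ with $\mu=\delta$. The map $s\mapsto s-\varrho(s)$ is increasing, fixes $\pi\mathbb Z$ and commutes with translation by $\pi$. Hence there is $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:ridge}
|\sin(s-\varrho(s))|\le2\vartheta\ \Longrightarrow\ \varrho'(s)=1-\delta .
\end{equation}
Put $M=1/(\delta\vartheta)$. Let $\psi_1$ be the contraction for $g=z$ with a parameter $\mu_1\ll\delta/M$. Choose an open neighborhood $O$ of $E$ on which $\psi_1=\Pi+\mu_1z\mathbf n$ and $\|D\Pi\|\le1+\delta$. With a cutoff $\kappa_2$ supported in $O$ and equal to one near $E$, set
\[
\psi_2=\id-\lambda^{-1}M\kappa_2\cos(\lambda\ell)\,\mathbf n .
\]
For large $\lambda$ this map is increasing on normal segments, so it is a diffeomorphism that preserves $O$. On $O$,
\[
\psi_1\circ\psi_2=\Pi+\mu_1\big(z-\lambda^{-1}M\kappa_2\cos(\lambda\ell)\big)\mathbf n .
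\]
There it preserves $\ell$, and its Jacobian has norm at most $1+2\delta$ by the choice of $\mu_1$. Outside $O$ it equals $\psi_1$. Near $E$, the preimage of $S$ is $S'=\{z=\lambda^{-1}M\cos(\lambda\ell)\}$. Unit tangent vectors $v$ of $S'$ satisfy
\begin{equation}\label{eq:steep}
M\,|\sin(\lambda\ell)|\,|d\ell(v)|=|dz(v)|\le1 .
\end{equation}

Let $\psi_3$ be the contraction for $g=\ell$, with the profile $\varrho$ and the same $\lambda$ as in $\psi_2$. Put $\psi=\psi_1\circ\psi_2\circ\psi_3$ and take $\xi\in\psi^{-1}(E)$. If $|\sin(\lambda\ell(\psi_3(\xi)))|\ge\vartheta$, then \eqref{eq:steep} bounds the tangential derivative of $\ell\circ\psi$ by $\delta(1+\delta)$. Otherwise, use $\lambda\ell\circ\psi_3=\lambda\ell-\varrho(\lambda\ell)+O(1/\lambda)$ and \eqref{eq:ridge}. They give $\nabla(\ell\circ\psi_3)=\delta\nabla\ell+O(1/\lambda)$ at $\xi$. Both bounds are $O(\delta)$ for large $\lambda$. \qed

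The second lemma is Weinstein's neighborhood theorem with a prescribed derivative.

\begin{lemma}\label{le:wein}
Let $u$ be a Lagrangian embedding of $Q_r$ and $g=Du^\top Du$. There is a symplectic embedding $\Theta$ of a neighborhood of $\iota(Q_r)$ with $\Theta\circ\iota=u$ and
\[
D\Theta^\top D\Theta=\mathrm{diag}(g,g^{-1})\quad\text{on }\iota(Q_r).
\]
It can be chosen to depend smoothly on $u$ along smooth paths, with $\Theta=\id$ when $u=\iota$.
\end{lemma}

{\it Proof:} Let $\Theta^0(\xi,y)=u(\xi)+JDu\,g^{-1}y$. At $y=0$ its Jacobian $[\,Du\ \ JDu\,g^{-1}]$ is symplectic and has the stated Gram matrix. So $\Theta^0$ embeds a neighborhood of $\iota(Q_r)$. With $\omega$ the standard symplectic form, the closed form $(\Theta^0)^*\omega-\omega$ vanishes at $y=0$. Its primitive obtained by radial integration in $y$ is $O(\|y\|^2)$. Moser's argument \cite{ms} therefore corrects $\Theta^0$ by the flow of a vector field of size $O(\|y\|^2)$. This changes neither values nor first derivatives at $y=0$. The construction involves no choices, which gives the last assertion. \qed

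\section{Proof of Proposition~\ref{pr:lift}}
Steps 1--5 construct, on an arbitrary cube $Q_r$, a Lagrangian embedding $u$ that is arbitrarily close to $(0,f)$ and has $\|Du\|<1$. Step 6 makes it almost isometric. For $n=1$, take $u=(\gamma\xi,f)$ with small $\gamma>0$ and go to Step 6. For $n\ge2$, put $m=n-1$ and write $\xi=(w,t)\in\R^m\times\R$.

\subsection*{Step 1: Immersing the slices}
Define the cross product $\nu$ of $v_1,\dots,v_m\in\R^n$ by $\nu\cdot v=\det(v_1,\dots,v_m,v)$. Call the tuple \emph{admissible} if $\nu\notin\{-se_n:s\ge0\}$. This is an open condition, and it implies linear independence. We construct $F$, arbitrarily close to $f$ on $Q_{r+2}$, with $\|DF\|<1$ and $(\partial_1F,\dots,\partial_mF)$ admissible.

We use the loop lemma of convex integration \cite{gromov,em,loop}, in the following form. Let $\mathcal O\subset\mathcal V\times\R^n$ be open, where $\mathcal V$ is an open cube. Suppose that $\mathcal O$ has a smooth section and connected fibers $\mathcal O_\xi$. Then every smooth map with values in the convex hulls of the fibers is the mean over $s$ of a smooth family $\gamma(\xi,s)\in\mathcal O_\xi$ that is $1$-periodic in $s$.

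Suppose that $\|DF\|<1$ and that $(\partial_1F,\dots,\partial_{i-1}F,e_i,\dots,e_m)$ is admissible. This holds for $F=f$ and $i=1$. Let $\mathcal U_\xi$ be the set of $v$ such that $DF(\xi)$, with its $i$-th column replaced by $v$, has norm less than one. It is open and convex, and it contains $0$ and $\partial_iF(\xi)$. Let $\mathcal O_\xi$ consist of those $v\in\mathcal U_\xi$ for which $(\partial_1F,\dots,\partial_{i-1}F,v,e_{i+1},\dots,e_m)$ is admissible.

The cross product of this tuple is linear in $v$, of rank two. So the excluded vectors form either a subspace of codimension two or a closed half-hyperplane bounded by it. Their complement is invariant under positive scaling and meets each ball around $0$ in a connected set. Hence $\mathcal O_\xi$ is connected. It is also dense in $\mathcal U_\xi$, so its convex hull is $\mathcal U_\xi$. A small positive multiple of $e_i$ is a section.

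Take loops $\gamma$ with mean $\partial_iF$ and replace $F$ by
\[
F+\lambda^{-1}\int_0^{\lambda\xi_i}\big(\gamma(\xi,s)-\partial_iF(\xi)\big)\,ds .
\]
Up to $O(1/\lambda)$, the $i$-th column of $DF$ becomes $\gamma(\xi,\lambda\xi_i)$, while $F$ and the other columns are unchanged. For large $\lambda$ this completes the induction step.

Finally, add to $F$ a small generic linear function of $w$. By Sard's theorem, $0$ is then a regular value of $F(w,t)-F(w',t)$ on $\{w\ne w'\}$. The zero set has dimension $m$. Its projection to $(w,t)$ is an immersion, because each slice $F(\cdot,t)$ is one. Within $Q_{r+2}$ the zero set stays away from $\{w=w'\}$, for the same reason. Let $\Sigma$ be the set of $(w,t)\in Q_{r+2}$ for which $F(w,t)=F(w',t)$ at some other point $(w',t)\in Q_{r+2}$. Then $\Sigma$ is compact and satisfies the hypothesis of Lemma~\ref{le:abs}.

\subsection*{Step 2: Normals that separate the sheets}
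Let $\nu$ be the cross product of $\partial_1F,\dots,\partial_mF$, and put $R=\nu/\|\nu\|+e_n$. Admissibility gives $R\cdot\nu>0$ and $R\cdot e_n>0$. Define
\[
T_t(w,z)=F(w,t)+zR(w,t).
\]
By compactness there is $r_0>0$ such that, for $|z|,|z'|\le r_0$, the matrix $DT_t$ is invertible and $T_t$ separates distinct points with $\|w-w'\|\le r_0$. For $y\in\R^m$, let $\mathcal N_t(w,z,y)$ be the unit vector in the direction of $DT_t(w,z)^{-\top}(-y,1)$. It is an injective immersion in $y$. For fixed $t$, the form $\mathcal N_t\cdot dT_t$ is a multiple of $dz-y\cdot dw$.

Choose $\mu>0$ so small that $P(w)=(\mu w,1)$ satisfies $P\cdot R>0$ on $Q_{r+2}$. Put $a_i=-(P\cdot\partial_iF)/(P\cdot R)$. Then $\mathcal N_t(w,0,a(w,t))=P(w)/\|P(w)\|$, which is injective in $w$. By compactness there is $d\in(0,r_0)$ such that
\begin{equation}\label{eq:sep}
\mathcal N_t(w,z,y)\ne\mathcal N_t(w',z',y')
\end{equation}
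whenever $\|w-w'\|\ge r_0$ and all of $|z|$, $|z'|$, $|y_i-a_i(w,t)|$, $|y'_i-a_i(w',t)|$ are at most $d$.

\subsection*{Step 3: Zigzags in one variable}
Fix $A>\max|a_i|$ and $\beta>1$ with $\beta\max\|DF\|<1$. Choose disjoint closed intervals $I_+,I_-\subset(0,1)$ of total length less than $1-1/\beta$.

On each of them take a smooth embedded arc $(X,\tilde Y_\pm,\tilde Z_\pm):I_\pm\to I_\pm\times\R^2$ with
\[
\tilde Z_\pm'=\tilde Y_\pm X',\qquad|\tilde Y_\pm|\le d/(6A),
\]
equal to $(s,0,0)$ near the left endpoint and to $(s,0,-1)$ near the right one. Such arcs exist by the classical $C^0$-approximation of a curve by an embedded Legendrian curve, relative to its ends \cite[Sec.~3.3]{geiges}. The projection $(X,\tilde Z_\pm)$ is a descending stack of almost horizontal zigzags with cusps.

Extend $X$ by the identity outside the two intervals and their integer translates, with $X(s+1)=X(s)+1$. Extend $\tilde Y_\pm$ periodically, by zero outside $I_\pm+\mathbb Z$, and extend $\tilde Z_\pm$ by integrating $\tilde Y_\pm X'$. The functions $Y_\pm=\tilde Y_\pm+1$ and $Z_\pm=\tilde Z_\pm+X$ are then $1$-periodic. Write
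\[
Y_{U,V}=UY_+-VY_-,\qquad Z_{U,V}=UZ_+-VZ_-,
\]
so that $Z_{U,V}'=Y_{U,V}X'$.

For $U,V>0$, the curve $(X,Y_{U,V},Z_{U,V})$ is an injective immersion. Indeed, over each translate of $I_\pm$ it is an invertible affine image of one of the arcs, and elsewhere it is a graph. Since $Z_{U,V}'=Y_{U,V}X'$, the pair $(X,Y_{U,V})$ is already an immersion.

Let $(U,V)$ range over a compact subset of $(0,\infty)^2$. If $X(s)=X(s')$, then $|s-s'|\le1$. Moreover, for a uniform $c_1>0$, at least one of the following holds:
\begin{align}
|Y_{U,V}(s)-Y_{U,V}(s')|&\ge c_1|s-s'|,\label{eq:alt1}\\
|Z_{U,V}(s)-Z_{U,V}(s')|&\ge c_1 .\label{eq:alt2}
\end{align}
For $s'$ near $s$ this follows from the immersion property. Otherwise it follows from injectivity, periodicity and compactness.

The bound on the lengths of $I_\pm$ lets us choose a diffeomorphism $\zeta$ of $\R$ such that $\zeta-\id$ is $1$-periodic, $0<\zeta'\le\beta$, and $\zeta'\le1/\max|X'|$ on $I_\pm$. Then
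\begin{equation}\label{eq:cheap}
|(\zeta\circ X)'|\le\beta .
\end{equation}
Put $\zeta_\theta=(1-\theta)\zeta+\theta\,\id$ for $\theta\in[0,1]$.

\subsection*{Step 4: An isotopy of Legendrian embeddings}
Let $O$ be any open neighborhood of $\Sigma$. Let $\theta(w,t)$ be a cutoff supported in $O$ and equal to one near $\Sigma$. With a small constant $\kappa>0$, set
\[
U_i=(1-\theta)\kappa+\theta(A+a_i),\qquad V_i=(1-\theta)\kappa+\theta A .
\]
These pairs lie in a compact subset of $(0,\infty)^2$ that does not depend on $O$. Let $C_1$ bound $2|Z_{U,V}|$ on that subset. Fix $b>1+2C_1/c_1$, and put $\lambda_i=b^i\lambda$ with $\lambda$ large. For $(s,t)\in Q_{r+1}$ define
\begin{align*}
w_i&=\lambda_i^{-1}X(\lambda_is_i),\qquad z=\sum_{l=1}^m\lambda_l^{-1}Z_{U_l,V_l}(\lambda_ls_l),\\
y_i&=Y_{U_i,V_i}(\lambda_is_i)+\sum_{l=1}^m\lambda_l^{-1}Z_{\partial_iU_l,\partial_iV_l}(\lambda_ls_l),
\end{align*}
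where all subscripts $U_l,V_l,\partial_iU_l,\partial_iV_l$ are evaluated at $(w,t)$. For fixed $t$ we have $dz=y\cdot dw$ exactly.

\emph{The map $s\mapsto(w,z,y)$ is an embedding for large $\lambda$.} In the variables $\lambda_is_i$, the Jacobian of $(\lambda_iw_i,y_i)_{i\le m}$ is within $O(1/\lambda)$ of that of a product of immersed curves. So the map is an immersion.

Suppose that $s\ne s'$ have the same image. Then the subscripts agree at the two points. Put $\Delta_i=\lambda_i|s_i-s_i'|\le1$ and $\Delta=\max_i\Delta_i>0$. Equality of $y_i$ shows that the two values of $Y_{U_i,V_i}$ differ by $O(\Delta/\lambda)$. An index satisfying \eqref{eq:alt1} therefore has $\Delta_i=O(\Delta/\lambda)$, and it contributes $O(\lambda^{-2})$ to the difference of the values of $z$. For large $\lambda$, not all indices can be of this kind. The smallest remaining index $i$ satisfies \eqref{eq:alt2} and contributes at least $c_1/\lambda_i$ in absolute value. All later indices together contribute at most $C_1/((b-1)\lambda_i)<c_1/(2\lambda_i)$. So the values of $z$ differ, which is a contradiction.

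Next we flatten the zigzags where they are not needed. Define $\Xi_t(w)_i=\lambda_i^{-1}\zeta_{\theta(w,t)}(\lambda_iw_i)$. Its Jacobian is within $O(1/\lambda)$ of a uniformly positive diagonal matrix, so $\Xi_t$ is a diffeomorphism. Put $\hat w=\Xi_t(w)$ and $\hat y=D\Xi_t^{-\top}y$. Then $s\mapsto(\hat w,z,\hat y)$ is still an embedding, and $dz=\hat y\cdot d\hat w$. Also, $w-s$, $\hat w-s$ and $z$ are $O(1/\lambda)$. Define
\[
\bar q(s,t)=T_t(\hat w,z),\qquad\bar p(s,t)=\mathcal N_t(\hat w,z,\hat y).
\]
For large $\lambda$ these maps have three properties.

(a) \emph{We have $\|\bar p\|=1$, $\bar p\cdot\partial_{s_i}\bar q=0$ and $\bar q=F+O(1/\lambda)$.} This follows from the definitions.

(b) \emph{For each $t$, the map $s\mapsto(\bar p,\bar q)$ is an embedding.} By the choice of $r_0$, it is an immersion and it separates points with $\|\hat w-\hat w'\|\le r_0$. Any other two points with the same $\bar q$ satisfy $F(\hat w,t)-F(\hat w',t)=O(1/\lambda)$. By compactness they approach $\Sigma$ as $\lambda\to\infty$, so $\theta=1$ near both. There $(\hat w,\hat y)=(w,y)$ and $|y_i-a_i|\le d/2+O(1/\lambda)$. By \eqref{eq:sep}, their values of $\bar p$ differ.

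(c) \emph{There are $c<1$ and $C\ge1$, independent of $O$, such that $\|D\bar q\|\le C$ everywhere and $\|D\bar q\|\le c$ outside $O$.} Indeed, up to $O(1/\lambda)$ we have $\partial_t\bar q=\partial_tF$ and
\[
\partial_{s_i}\bar q=(\zeta_\theta\circ X)'(\lambda_is_i)\,\partial_iF+(Y_{U_i,V_i}X')(\lambda_is_i)\,R .
\]
Derivatives of $\theta$ enter only the error terms, which gives the first bound. Outside $O$ we have $\theta(w,t)=0$ and $U_i=V_i=\kappa$. By \eqref{eq:cheap}, $\|D\bar q\|\le\beta\max\|DF\|+O(\kappa)+O(1/\lambda)$ there. This gives the second bound, with $\kappa$ chosen independently of $O$.

\subsection*{Step 5: A length-decreasing Lagrangian embedding}
Lemma~\ref{le:abs} gives a diffeomorphism $\psi$, arbitrarily close to the identity, with $\|D\psi\|<1/c$ everywhere and $\|D\psi\|<1/C$ on $\psi^{-1}(\Sigma)$. Only now choose $O$, so small that the second bound holds on $\psi^{-1}(O)$. Then fix $\theta$ and $\lambda$ in Step 4. By (c), $\|D(\bar q\circ\psi)\|<1$ on $Q_r$.

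Put $\alpha=\bar p\cdot\partial_t\bar q$, and for large $\Lambda$ define
\[
p=e^{\Lambda t}\bar p,\qquad q=\bar q+\Lambda^{-1}\alpha\bar p .
\]
By (a),
\[
p\cdot dq=e^{\Lambda t}(\alpha\,dt+\Lambda^{-1}d\alpha)=d(\Lambda^{-1}e^{\Lambda t}\alpha).
\]
As $\Lambda\to\infty$, $q\to\bar q$ in $C^1$. By (b), the maps $s\mapsto(\bar p,q)$ are therefore embeddings for all $t$ once $\Lambda$ is large. Since $t$ and $\bar p$ are smooth functions of $p$, the map $(p,q)$ is a Lagrangian embedding. So is $u=(\gamma p,q)\circ\psi$, for any $\gamma>0$. Taking $\Lambda$ large and then $\gamma$ small gives $\|Du\|<1$, with $u$ as close to $(0,f)$ as desired.

\subsection*{Step 6: Restoring the metric}
Take $u$ as above on $Q_{r+1}$. The matrix $I-Du^\top Du$ is positive definite. Nash's decomposition \cite{nash} writes it on $Q_r$ as a finite sum of terms $a^2\ell\ell^\top$, with constant vectors $\ell\ne0$ and smooth functions $a$ supported in the interior of $Q_{r+1}$. It suffices to add one such term to $g=Du^\top Du$, with arbitrarily small errors in position and metric, while keeping a Lagrangian embedding.

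Put $k=\ell^\top g^{-1}\ell$. Let $\mathcal M(\beta)$ be the mean over $s$ of $\sqrt{1+\beta^2\cos^2s}$. This is even in $\beta$, unbounded, has positive derivative for $\beta>0$, and satisfies $\mathcal M^2=1+\beta^2/2+O(\beta^4)$. Thus $\beta\mapsto\mathrm{sign}(\beta)\sqrt{\mathcal M^2-1}$ is a diffeomorphism of $\R$. So there is a smooth function $\beta(\xi)$, vanishing where $a$ does, with $\mathcal M(\beta)^2=1+a^2k$.

With $\Theta$ from Lemma~\ref{le:wein} and $s=\lambda\,\ell\cdot\xi$, set
\[
S=-\lambda^{-2}k^{-1}\beta\cos s,\qquad\tilde u(\xi)=\Theta(\xi,\nabla S(\xi)).
\]
For large $\lambda$ this is a Lagrangian embedding, because the graph of a gradient is one. Up to $O(1/\lambda)$, we have $\tilde u=u$ and
\begin{equation}\label{eq:met}
D\tilde u^\top D\tilde u=g+k^{-1}\beta^2\cos^2\!s\;\ell\ell^\top .
\end{equation}

Define the $s$-periodic function $\Gamma(\xi,s)$ by $\Gamma(\xi,0)=0$ and $1+\partial_s\Gamma=\sqrt{1+\beta^2\cos^2s}/\mathcal M(\beta)$. Put
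\[
\chi(\xi)=\xi+\lambda^{-1}k^{-1}\Gamma(\xi,\lambda\,\ell\cdot\xi)\,g^{-1}\ell .
\]
Up to $O(1/\lambda)$, $D\chi=I+k^{-1}\partial_s\Gamma\,g^{-1}\ell\ell^\top$, with determinant $1+\partial_s\Gamma>0$. So $\chi$ is a diffeomorphism supported inside $Q_{r+1}$, and $(D\chi)^{-1}$ is bounded uniformly in $\lambda$. Again up to $O(1/\lambda)$, the matrix $D\chi^\top(g+a^2\ell\ell^\top)D\chi$ equals
\[
g+k^{-1}\big[(1+\partial_s\Gamma)^2(1+a^2k)-1\big]\ell\ell^\top,
\]
which is \eqref{eq:met}. Hence the Lagrangian embedding $\tilde u\circ\chi^{-1}=u+O(1/\lambda)$ has metric $g+a^2\ell\ell^\top+O(1/\lambda)$. \qed

\section{Proof of Proposition~\ref{pr:real}}
Say that a smooth symplectic diffeomorphism $\phi$ has \emph{cost at most $c$} on a ball if the following holds. For every $\delta>0$ and all small $h$, some HDNN has $\Phi_N$ within $\delta$ of $\phi$ in value and Jacobian on the ball, and has $\|D\Phi_j\|\le c+\delta$ there for all $j$. We use two facts.

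(S) Consider a finite composition of maps, each of cost at most $c$ on a ball whose interior contains all successive images of a compact set. Concatenating their networks approximates the composition on that set, in value and Jacobian. By the chain rule, each $D\Phi_j$ is the Jacobian of a partial composition, multiplied on the left by a matrix of norm at most $c+o(1)$.

(T) Cycling through the time-$\tau$ flows of finitely many smooth Hamiltonians approximates the flow of their sum as $\tau\to0$. The convergence holds in $C^1$ on compact sets, uniformly over the partial compositions, on any compact time interval where the limiting flow exists. This is the Lie--Trotter formula, applied to the system together with its variational equation.

\emph{Shears.} Let $\mathcal G$ be the set of smooth $G:\R\to\R$ such that $G''$ is a locally uniform limit of finite sums $\sum c_l\sigma'(a_ls+b_l)$ with $c_l\ge0$ and $a_l\ne0$. For $G\in\mathcal G$ and a unit vector $v\in\R^n$, the time-$\tau$ flow of $G(v\cdot p)$ is $(p,q+\tau G'(v\cdot p)v)$. We claim that it has cost $1+O(\tau)$ on each ball.

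Indeed, $\tau G'$ and its derivative are approximated by a sum $c_0+\sum c_la_l\sigma(a_ls+b_l)$ and its derivative, with $c_l\ge0$ for $l\ge1$. The $l$-th term is produced, up to $O(h)$, by $\lfloor c_l/h\rfloor$ layers whose only nonzero weight row is $a_lv^\top$, placed in $W_p$. The constant is produced by $\eta_p$. These layers fix $p$, so their effects add. Interleave them in many equal rounds. The derivative of every partial sum is then close to $\theta\tau G''$ for some $\theta\in[0,1]$, which proves the claim. The same argument applies to $G(v\cdot q)$.

\emph{Unitary maps.} Choose a point where $\sigma'$ is continuous and nonzero, and let $\varsigma$ be its sign there. Letting $a_l\to0$ shows that $\varsigma s^2\in\mathcal G$. By (T) and (S), the flow of $\varsigma((v\cdot p)^2+(v\cdot q)^2)$ has cost one at every positive time. This flow rotates the complex line $\mathbb Cv$, and by periodicity it reaches every angle. Such rotations generate the diagonal unitary matrices. They also include the real reflections, which generate $O(n)$. Every unitary matrix is a product $O_1DO_2$ with $O_1,O_2\in O(n)$ and $D$ diagonal. So every element of $U(n)$ has cost one. By conjugation, the time-$\tau$ flow of $G(v\cdot x)$ has cost $1+O(\tau)$ for every $G\in\mathcal G$ and every unit vector $v\in\R^{2n}$.

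\emph{Density.} Let $\mathcal D$ be the locally uniform closure of $\{G''+c:G\in\mathcal G,\ c\in\R\}$. It is a convex cone, invariant under affine changes of variable. For any smooth, compactly supported $\kappa\ge0$, Riemann sums show that $\sigma'*\kappa\in\mathcal D$. They converge locally uniformly because $\sigma'$ is bounded and has finitely many discontinuities.

Since $\sigma$ is not affine, we can fix a cutoff $\kappa$ for which $g=\sigma'*\kappa$ is not constant. Let $\chi$ be a cutoff equal to one near $0$, and put $g_R=\sigma'*\chi(\cdot/R)$. For large $R$ we have $\chi(\cdot/R)\ge\kappa$, so
\[
(g_R-g)(s)+g_R(-s)-2g_R(0)\in\mathcal D .
\]
Since $g_R''=O(1/R)$, these functions converge to $-g$. Hence $\mathcal D$ contains the linear span of the functions $g(as+b)$. This span is dense in $C(\R)$ for every continuous non-polynomial $g$ \cite[Theorem~3.1]{pinkus}. Our $g$ is bounded and not constant, so $\mathcal D=C(\R)$.

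Now let $\mathcal H$ consist of the finite sums of functions $G(v\cdot x)$ with $G\in\mathcal G$, plus real multiples of $\|x\|^2$. It contains $\varsigma(v\cdot x)^2$. It also contains $-\varsigma(v\cdot x)^2$, as one sees by completing $v$ to an orthonormal basis. So its $C^2$ closure on a ball contains every smooth function of $v\cdot x$. These functions span all polynomials, so $\mathcal H$ is dense in $C^2$ on each ball.

\emph{Conclusion.} On a large ball, approximate the given Hamiltonian in $C^2$ by one that is piecewise constant in time with values in $\mathcal H$. By Gr\"onwall's inequality, the two flows are close in $C^1$ on $E$, uniformly in time. Apply (T) on each time interval. Every factor has cost $1+O(\tau)$, since the flows of $\pm\|x\|^2$ are unitary. Taking $\tau$ small and applying (S) proves the proposition. \qed

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
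Assume ii). Integrating along segments shows that $\varphi$ is $(K+\varepsilon)$-Lipschitz on the convex hull of $\Omega$. Letting $\varepsilon\to0$ gives i).

Assume i). Choose $Q_r\supset\Omega$ and a small $\delta>0$. Extend $f/K$ to a $1$-Lipschitz map of $\R^n$ by Kirszbraun's theorem, mollify it, and multiply it by a constant slightly less than one. Proposition~\ref{pr:lift} then gives a Lagrangian embedding $u$ of $Q_r$ with $\|u-(0,f/K)\|\le\delta$ on $\Omega$, such that all singular values of $Du$ lie in $[e^{-\delta},e^\delta]$.

We join $\iota$ to $u$ through Lagrangian embeddings with the same bounds on the singular values. The rescalings
\[
\xi\mapsto\tau^{-1}\big(u(\tau\xi)-u(0)\big)+\tau u(0),\qquad0<\tau\le1,
\]
have Jacobian $Du(\tau\xi)$. They extend smoothly to the linear map $A=Du(0)$ at $\tau=0$. With $g=A^\top A$, the columns of $Ag^{-1/2}$ form an orthonormal Lagrangian frame. Hence $A=U\iota\,g^{1/2}$ for some $U\in U(n)$. If $U_\tau$ is a path from $I$ to $U$ in $U(n)$, then $U_\tau\iota\,g^{\tau/2}$ joins $\iota$ to $A$. Concatenate the two paths smoothly and call the result $u_\tau$.

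Lemma~\ref{le:wein} extends $u_\tau$ to symplectic embeddings $\Theta_\tau$ of a convex neighborhood of $\iota(Q_r)$, with $\Theta_0=\id$. The vector field $\partial_\tau\Theta_\tau\circ\Theta_\tau^{-1}$ is symplectic on a contractible domain, so it is Hamiltonian. Cut off its Hamiltonian away from $u_\tau(Q_r)$. The resulting global flow agrees with $\Theta_\tau$ near $\iota(Q_r)$. On $\iota(Q_r)$, the singular values of its Jacobian therefore lie in $[e^{-\delta},e^\delta]$ at all times.

Follow this flow by that of $(\log K)\,p\cdot q$, which is $\mathrm{diag}(K^{-\tau}I,K^\tau I)$ for $0\le\tau\le1$. Call the combined flow, smoothly reparametrized, $\Psi_\tau$. Then $\|\Psi_1\circ\iota-(0,f)\|\le K\delta$ on $\Omega$. For all $\tau,\tau'$ we also have
\[
\|D\Psi_\tau(D\Psi_{\tau'})^{-1}\|\le Ke^{2\delta}\quad\text{on }\iota(Q_r).
\]

Apply Proposition~\ref{pr:real} with $E=\iota(Q_r)$. It gives $\|x_N-(0,f)\|\le(K+1)\delta$ on $\Omega$. It also gives $D\Phi_j=M_jD\Psi_{\tau_j}$, where $M_j$ is symplectic and $\|M_j^{-1}\|=\|M_j\|\le1+\delta$. Consequently, for all $j$ and $k$,
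\[
\|D\Phi_k(D\Phi_j)^{-1}\|\le(1+\delta)^2e^{2\delta}K .
\]
Exchanging $j$ and $k$ gives the lower bound. For small $\delta$ this proves ii) and the additional assertions. \qed

\section{Proof of Theorem~\ref{th:off}}
i) Write $u=(p,q)=\Phi_N\circ\iota$. This map is $K_0$-Lipschitz on $\Omega$, and $K_0\ge1$. A gradient shear preserves $\oint p\cdot dq$ along closed Lipschitz curves, and the integral vanishes when $q=0$. Hence, along every closed polygon in $\Omega$,
\begin{equation}\label{eq:loop}
\oint p\cdot df_*=\oint(q-f_*)\cdot dp .
\end{equation}

Let $v_1=e_1$, $v_2=-e_1$, and $v_i=e_i$ for $i\ge3$. Then $f_*(sv_i+te_2)=se_i$ for $s\ge0$. Apply \eqref{eq:loop} to the boundary of the rectangle $0\le s\le\sqrt\varepsilon$, $0\le t\le1$, whose perimeter is at most $4$. Writing $p^i$ for the $i$-th component of $p$, we get
\[
\Big|\int_0^{\sqrt\varepsilon}\big(p^i(sv_i)-p^i(sv_i+e_2)\big)\,ds\Big|\le4K_0\varepsilon .
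\]
The integrand is within $2K_0s$ of $p^i(0)-p^i(e_2)$. Thus $|p^i(0)-p^i(e_2)|\le5K_0\sqrt\varepsilon$ for every $i$. Also $\|q(0)-q(e_2)\|\le2\varepsilon$. Therefore
\[
\|u(0)-u(e_2)\|\le7K_0\sqrt{n\varepsilon}.
\]

The map $\Phi_N$ is a bi-Lipschitz homeomorphism of $\R^{2n}$. So the preimage of the segment from $u(0)$ to $u(e_2)$ is a Lipschitz curve from $0$ to $\iota(e_2)$. This curve has length at least $\rho$ inside the ball of radius $\rho$ around $0$. In that ball $\|(D\Phi_N)^{-1}\|=\|D\Phi_N\|\le K_\rho$. Hence $\rho/K_\rho\le\|u(0)-u(e_2)\|$, which proves i).

ii) For an integer $m\ge1$, let $\mathcal B_m$ be the set of $1$-Lipschitz maps that are uniform limits of restricted flows with $K_{1/m}\le m$. This set is closed. A map outside $\bigcup_m\mathcal B_m$ has the required property. By Baire's theorem, it suffices to show that each $\mathcal B_m$ has empty interior.

Given a $1$-Lipschitz $f$ and $0<a<1/(4m)$, write $\xi=sv$ with $s\ge0$ and $\|v\|=1$. Set
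\[
f_a(\xi)=\begin{cases}
f(0)+f_*(sv),&s\le2a,\\
f(0)+f_*((4a-s)v),&2a\le s\le4a,\\
f((s-4a)v),&s\ge4a .
\end{cases}
\]
These maps are $1$-Lipschitz and converge to $f$ as $a\to0$. The proof of i) applies to any composition of Lipschitz gradient shears, and it uses $f_*$ only on the ball of radius $2$. It therefore applies to $x\mapsto a^{-1}(\Phi_N(ax)-(0,f(0)))$ when $\varphi$ approximates $f_a$. It shows that $K_{1/m}\to\infty$ as $\varphi\to f_a$. Thus $f_a\notin\mathcal B_m$. \qed

\end{document}
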